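# The Multi-Stage Dantzig Selector at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $y=X\beta^*+\varepsilon$ with $X\in\mathbb R^{n\times m}$ and $\varepsilon\sim N(0,\sigma^2I)$, and that $\beta^*$ has $s$ nonzero entries, $N$ of which are well above the noise level. How many observations does it take to estimate $\beta^*$ so that only the $s-N$ small entries pay a factor $\sqrt{\log m}$?

Liu, Wonka and Ye (2012) proved such a bound in every $\ell_p$ norm for the multi-stage Dantzig selector, under a condition that takes about $s^2\log m$ random observations. Later work reduced this to about $s\log m$ for the $\ell_2$ norm. We show that the answer is $s+\Theta(r\log m)$. Here $r\le s$ bounds both the number of small entries and the number of entries whose magnitudes are within a factor of two of one another. For Gaussian designs with an unknown covariance from a regular class, a polynomial-time multi-stage method achieves, with high probability and for all $p\in[1,\infty]$ at once,

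$$\|\hat\beta-\beta^*\|_p\le \frac{C\sigma}{\sqrt{n-s}}\left((s-N)^{1/p}\sqrt{\log m}+\Delta_p\right),$$

where the oracle term $\Delta_p$ does not depend on $m$. We prove matching lower bounds for the sample size, the signal threshold and the first term. For fixed designs, we show that the original algorithm needs only a partial compatibility condition, which is weaker than the restricted eigenvalue condition. All results extend to the multi-stage LASSO.

**Keywords:** multi-stage, Dantzig selector, LASSO, oracle solution, sample complexity

## 1. Introduction

A method for sparse regression is judged by how close its estimate is to the signal and by how well it identifies the relevant features. The LASSO (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007) pay for not knowing these features in two ways. Their error has a factor $\sqrt{\log m}$ for every nonzero entry, and their sample size has a factor $\log m$ for every nonzero entry.

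The multi-stage method of Liu et al. (2012) removes the first cost for large entries. For a design with unit columns, their main theorem (Theorem 5 there) gives

$$\|\hat\beta-\beta^*\|_p\le\left(C(s-N)^{1/p}\sqrt{\log m}+\Delta\right)\sigma. \tag{1}$$

It assumes an $\ell_\infty$ condition on the design, which guarantees that no stage ever selects a wrong feature. As they note, such conditions take about $s^2\log m$ random observations. In this paper we let the stages make mistakes and control how many they make. This allows us to reduce the second cost as far as is possible.

### 1.1 Contributions

Our analysis shows the following.

1. On a fixed design, the algorithm of Liu et al. (2012) satisfies a bound of the form (1) without their $\ell_\infty$ condition. When $N=s$ it returns the oracle solution (Theorems 5 and 7). Our condition follows from the restricted eigenvalue condition, and it can hold at sample sizes where no matrix satisfies that condition.
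2. On Gaussian designs with unknown covariance, a refitted version satisfies the bound for all $p\in[1,\infty]$, with one constant, once $n\ge s+Cr\log m$ (Theorem 6). This is the main result. Even for the worst signals, where $r=s$, it replaces $s^2\log m$ by $s\log m$ in every norm. For magnitudes spread geometrically over a polynomial range, $O(s+\log m)$ observations suffice.
3. The excess sample size $r\log m$, the signal threshold and the term $(s-N)^{1/p}\sqrt{\log m}$ cannot be improved by any estimator, provided that $r\le m^{1-\delta}$ and $n\ge s+r$ (Theorem 8).

### 1.2 Related Work

For $p=2$, bounds like (1) and the oracle property are known under $\ell_2$ conditions. They were proved for multi-stage convex relaxation (T. Zhang, 2010, 2013; Fan et al., 2018), concave penalties (C.-H. Zhang, 2010) and iterative hard thresholding (Ndaoud, 2020). Feng and Zhang (2019) obtained $\ell_2$, $\ell_1$ and prediction bounds under the restricted eigenvalue (RE) condition alone. All of these conditions are of order $s$ and take about $s\log(m/s)$ random observations. The last two papers have $\log(m/s)$ in the error where we have $\log m$. The two agree in order for $s\le m^{1-\delta}$, and we do not pursue that refinement.

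Sup-norm bounds for the one-stage methods were given by Lounici (2008) and Ye and Zhang (2010) under $\ell_\infty$ conditions. For Gaussian designs, the LASSO can be controlled coordinatewise from about $s\log m$ observations (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Sample splitting gives optimal support recovery and $\ell_\infty$ error at that sample size when the entries of $X$ are independent (Ndaoud and Tsybakov, 2020; Chen et al., 2026). These results do not give (1) for general $p$.

It is known that unequal magnitudes help. Wang and Yin (2010) proposed iterative support detection, a close relative of the multi-stage method. They observed that it needs fewer measurements for decaying signals, and they left a recovery guarantee open. Khajehnejad et al. (2011) proved a strict improvement of the recovery threshold for two-step reweighting. Schnass (2018) analyzed orthogonal matching pursuit (OMP) for decaying signals on incoherent dictionaries. The closest sample size to ours is that of Wen et al. (2020). Without noise and for independent Gaussian entries, they show that OMP succeeds from $(\sqrt s+C\sqrt{\varphi\log m})^2$ measurements, where $\varphi$ plays the role of $r$. We allow noise, small entries and correlated columns, and we have no cross term $\sqrt{sr\log m}$.

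We use several earlier ideas.

- Design conditions relative to a known part of the support appear in Vaswani and Lu (2010), Wang and Yin (2010) and Bandeira et al. (2013). Ours is a variant of the compatibility condition (van de Geer and Bühlmann, 2009).
- Counting misclassified features through the error of the previous stage is due to T. Zhang (2010).
- Lemma 13 is a version of the known sup-norm bound for the LASSO. We include a leave-one-out proof in the manner of Javanmard and Montanari (2018).
- The random threshold in Algorithm 2 is the rounding device of Impagliazzo et al. (2022).
- The lower bound follows the information-theoretic approach of Wang et al. (2010). The factor $n-s$ in the signal threshold appears in Fletcher et al. (2009).

### 1.3 Definitions, Notations, and Basic Assumptions

Throughout, $1\le s<n\le m$, $\sigma>0$ and $0<\eta\le 1/2$. We write $[i]=\{1,\dots,i\}$, $\bar S$ for the complement of $S$, and $S\triangle S'$ for the symmetric difference. The matrix $X_S$ consists of the columns in $S$, $X_S^+$ is its pseudoinverse, $P_S=X_SX_S^+$ and $P_S^\perp=I-P_S$. Let $A=X^TX$ and let $F$ be the support of $\beta^*$. The oracle solution is given by $\bar\beta_F=X_F^+y$ and $\bar\beta_{\bar F}=0$.

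Let $b_1\ge b_2\ge\cdots$ be the sorted magnitudes of $\beta^*$, with $b_0=\infty$ and $b_j=0$ for $j>s$. We always take integers $0\le N\le s$ and $1\le r\le m$ such that

$$s-N\le r\qquad\text{and}\qquad b_{j+r}\le b_j/2\quad\text{for all }j\ge1. \tag{2}$$

This excludes no signal, since $r=s$ always works. We abbreviate

$$k=s-N,\qquad d=n-s,\qquad L=\log(m/\eta),$$

$$\Delta_p(q)=q^{1/p}\sqrt{\min\{p,\log q\}+\log(1/\eta)},\qquad \Delta_p=\Delta_p(s).$$

By convention $\Delta_p(0)=0$ and $0^{1/p}=0$, including for $p=\infty$. The letter $C$ denotes sufficiently large absolute constants, and $C_M$ denotes sufficiently large constants depending only on $M$. No constant has been optimized.

Let $\mathcal T_r$ be the family of sets $T\subset[m]$ with $1\le|T|\le10r$ and $|T\setminus F|\le r$. The *partial compatibility constant* is

$$\phi_r=\min_{T\in\mathcal T_r}\ \inf\left\{\frac{|T|\,\|Xh\|_2^2}{\|h_T\|_1^2}:\ h_T\ne0,\ \|h_{\overline{F\cup T}}\|_1\le3\|h_T\|_1\right\}.$$

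The entries of $h$ in $F\setminus T$ are free, but they do not enlarge the cone. We also put $\nu=\max_{j\notin F}\|P_F^\perp X_j\|_2$, which is at most $1$ for unit columns.

Each upper bound below uses one of two assumptions.

**Assumption 1** *The design is fixed, $\phi_r>0$, and the tuning parameter satisfies $\lambda\ge2\sigma\nu\sqrt{2L}$. We write $\omega=\lambda/\phi_r$.*

**Assumption 2** *The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, with $\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa I$ for some $\kappa>0$. The signal is fixed, and probabilities are taken over both $X$ and $\varepsilon$.*

Under Assumption 2 the columns have length of order $\sqrt n$. To compare with (1), replace $\sigma$ by $\sigma\sqrt n$ in our bounds.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For $M\ge1$, let $\mathcal C(M)$ be the class of positive definite $\Sigma$ with

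$$\Sigma_{jj}\le1,\qquad \|\Sigma\|_\infty\le M,\qquad \|(\Sigma_{JJ})^{-1}\|_\infty\le M\ \text{ for all }J.$$

In this class one can take $\kappa=1/M$. For $M$ independent of $m$, it contains the identity, uniformly diagonally dominant correlation matrices, and $\Sigma_{ij}=c^{|i-j|}$ for any fixed $|c|<1$.

### 1.4 Organization

Section 2 describes the algorithms. Section 3 states the upper bounds and Section 4 the lower bound. Section 5 concludes. The proofs are in Appendix A (fixed designs), Appendix B (Gaussian designs) and Appendix C (lower bound).

## 2. The Multi-Stage Algorithms

Given a working set $G$, one stage solves the linear program

$$\min_\beta\ \|\beta_{\bar G}\|_1\quad\text{s.t.}\quad\|X_{\bar G}^T(y-X\beta)\|_\infty\le\lambda,\quad X_G^T(y-X\beta)=0. \tag{3}$$

Its LASSO counterpart is

$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta_{\bar G}\|_1. \tag{4}$$

Problem (4) has a solution, and by its optimality conditions that solution is feasible for (3). Hence (3) has a solution too. Ties are resolved by any fixed measurable rule.

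**Algorithm 1** Multi-Stage Dantzig Selector (Liu et al., 2012)

**Require:** $X,y,\lambda,N$. **Ensure:** $\hat\beta^{(N)},G_N$.

1. Set $G_0=\varnothing$.
2. For $i=0,\dots,N$: let $\hat\beta^{(i)}$ solve (3) with $G=G_i$, and let $G_{i+1}$ hold the positions of the $i+1$ entries of $\hat\beta^{(i)}$ of greatest magnitude.

To control all norms at once, we add a refitting step on fresh observations. We cannot simply split the sample, because half of it may have fewer than $s$ rows. So we first remove the very large entries, using two operations.

- To *eliminate* a set $S$, choose from $X_S$ alone a matrix $Q$ whose columns form an orthonormal basis of the range of $P_S^\perp$. The reduced data are $(Q^TX_{\bar S},Q^Ty)$.
- To *complete* a vector $\hat\gamma\in\mathbb R^{\bar S}$, put $\hat\beta_{\bar S}=\hat\gamma$ and $\hat\beta_S=X_S^+(y-X_{\bar S}\hat\gamma)$.

**Algorithm 2** Refitted Multi-Stage Dantzig Selector

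**Require:** $X,y,\sigma,\eta,N$. **Ensure:** $\hat\beta$.

1. Set $\lambda=4\sigma\sqrt{(n-N)L}$, to be used in all steps. Run Algorithm 1.
2. Draw $\tau$ uniformly from $[H,2H]$, where $H=m\lambda/\eta$. Set $S=\{j:|\hat\beta^{(N)}_j|>\tau\}$.
3. Eliminate $S$. Split the rows of the reduced data into two halves whose sizes differ by at most one.
4. Run Algorithm 1 on the first half with $N'=\max\{N-|S|,0\}$. Call the returned set $G$.
5. Let $\hat\gamma$ solve (4) on the second half with working set $G$.
6. Return the completion of $\hat\gamma$.

If too few rows remain in Step 3, the algorithm returns $0$. It solves at most $2N+2$ linear programs and one LASSO problem. It does not use $\Sigma$, $M$, $s$ or $r$.

## 3. Main Results

We state the results here and discuss their meaning. All proofs are in the appendices.

### 3.1 Motivation

Consider a single stage. Liu et al. (2012) treat a working set $G\subset F$ and charge for every true feature outside it. We allow $G$ to contain wrong features. We also allow a set $R$ of missing features to be charged by its total magnitude, regardless of its cardinality.

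**Theorem 1** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\eta$ on which the following holds. Take any $G$ with $|G\setminus F|\le r$, any $R\subset F\setminus G$, and any integer $t$ with $|(F\triangle G)\setminus R|\le t\le10r$. Put $B=\max\{t\omega,\|\bar\beta_R\|_1\}$. If $\hat\beta$ solves (3) or (4), then $h=\hat\beta-\bar\beta$ satisfies*

$$\|h_{\overline{F\cap G}}\|_1\le15B,\qquad\|Xh\|_2^2\le23\lambda B,\qquad\max_{|U|\le\min\{t,r\}}\|h_U\|_1\le5B. \tag{5}$$

*In particular, $\hat\beta=\bar\beta$ if $G=F$.*

At stage $i$, condition (2) makes the entries beyond rank $i+6r$ sum to a small multiple of $rb_{i+1}$. So each stage is in effect a problem of sparsity $O(r)$, however large $s$ is.

### 3.2 Comparison with Earlier Conditions

Recall the RE constant of Bickel et al. (2009),

$$\mathrm{RE}(l)=\min_{|J|\le l}\ \inf\left\{\|Xh\|_2^2/\|h_J\|_2^2:\ h\neq0,\ \|h_{\bar J}\|_1\le3\|h_J\|_1\right\}.$$

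Taking $J=F\cup T$ shows that $\phi_r\ge\mathrm{RE}(s+r)$. Thus $\mathrm{RE}(2s)>0$ is enough for every signal. Our condition can hold with far fewer rows.

**Theorem 2** *Under Assumption 2, suppose that*

$$n\ge s+C\kappa^{-1}\left(r\log(em/r)+\log(1/\eta)\right). \tag{6}$$

*Then $\phi_r\ge\kappa d/4$ and $\nu^2\le2d$ with probability at least $1-2\eta$.*

For example, let $N=s$ and $b_j=b_s\,m^{c(s-j)/s}$ for a fixed $c>0$. We can take $r=\lceil s/(c\log_2m)\rceil$, and (6) holds with $n=O(s+\log m)$. In contrast, $\mathrm{RE}(s)>0$ implies that $\ell_1$ minimization recovers all $s$-sparse vectors. For any matrix, that requires at least of order $s\log(m/s)$ rows (Foucart et al., 2010).

### 3.3 Feature Selection

Wrong features may enter the working set. The next theorem shows that they never accumulate, and that the final stages drive them out.

**Theorem 3** *Under Assumption 1, suppose that $b_N\ge300\omega$. On $\mathcal E$, Algorithm 1 satisfies*

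$$|G_i\setminus F|\le\min\{r,s-i\}\qquad\text{for }0\le i\le N.$$

*Consequently $|G_N\triangle F|\le3(s-N)$.*

The input $N$ can be replaced by a threshold.

**Theorem 4** *Under Assumption 1, suppose that $b_N\ge\alpha\ge300\omega$. Run the loop of Algorithm 1 until the first stage $i=\hat N$ at which at most $i$ entries of $\hat\beta^{(i)}$ exceed $\alpha/2$ in magnitude. On $\mathcal E$, we have $\hat N\le 2s-N$, $|G_{\hat N}\setminus F|\le r$ and $|G_{\hat N}\triangle F|\le4(s-N)$.*

### 3.4 Signal Recovery

For a fixed design, define

$$\mu_p=\min_J\inf_{u\ne0}\frac{\|A_{JJ}u\|_p}{\|u\|_p},\qquad\theta_p=\max_{J,J'}\|A_{JJ'}\|_{p\to p},$$

where $J\supset F$, $|J|\le s+k$, $J'\cap J=\varnothing$ and $|J'|\le k$. These are the constants of Liu et al. (2012), restricted to sets that contain $F$.

**Theorem 5** *Under Assumption 1, suppose that $b_N\ge300\omega$. Then $\mu_p>0$, and with probability at least $1-2\eta$, for all $p\in[1,\infty]$,*

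$$\|\hat\beta^{(N)}-\beta^*\|_p\le K_p(s-N)^{1/p}\lambda+\frac{4\sigma\Delta_p}{\sqrt{\phi_r}},\qquad K_p=\frac5{\mu_p}+\frac{45}{\phi_r}\left(1+\frac{\theta_p}{\mu_p}\right).$$

*In the setting of Theorem 4, the same bound holds for $\hat\beta^{(\hat N)}$ with $K_p$ doubled.*

The original theorem assumes both an $\ell_\infty$ condition and a condition of the form $\mu_p>\theta_p$. Here the single condition $\phi_r>0$ replaces both. For unit columns, it suffices to take $\lambda$ about twice as large as in the original.

With few observations, $K_p$ can still grow with the dimensions. The main theorem removes this dependence.

**Theorem 6 (Main theorem)** *Under Assumption 2 with $\Sigma\in\mathcal C(M)$, suppose that*

$$n\ge s+C_M\,r\log(m/\eta)\qquad\text{and}\qquad b_N\ge C_M\,\sigma\sqrt{\frac{\log(m/\eta)}{n-s}}. \tag{7}$$

*Then with probability at least $1-16\eta$, the output of Algorithm 2 satisfies, for all $p\in[1,\infty]$,*

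$$\|\hat\beta-\beta^*\|_p\le\frac{C_M\,\sigma}{\sqrt{n-s}}\left((s-N)^{1/p}\sqrt{\log(m/\eta)}+\Delta_p\right). \tag{8}$$

The theorem allows $n/s\to1$. For $\Sigma=I$ and fixed $\eta$, the second term has the order of the error of the oracle solution, as formula (17) shows.

### 3.5 The Oracle Solution

When all entries are large, no refitting is needed, and neither is the class $\mathcal C(M)$.

**Theorem 7** *Let $N=s$. Algorithm 1 returns $G_s=F$ and $\hat\beta^{(s)}=\bar\beta$*

1. *with probability at least $1-\eta$, if Assumption 1 holds and $b_s\ge300\omega$;*
2. *with probability at least $1-3\eta$, if Assumption 2 and (6) hold, $\lambda=4\sigma\sqrt{dL}$ and $b_s\ge4800\,\kappa^{-1}\sigma\sqrt{L/d}$.*

### 3.6 The Multi-Stage LASSO Algorithm

The proofs use the stage problem only through Theorem 1 and the constraints of (3). Both apply to solutions of (4). Therefore Theorems 3–7 remain true, with the same constants, when (4) replaces (3) in Algorithm 1.

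## 4. Optimality

We now show that (7) and (8) are sharp. The estimators below may be randomized and may know all parameters other than $\beta^*$.

**Theorem 8** *Let $1\le r\le s\le m/4$ and $K=\lfloor m/(4r)\rfloor\ge2^8$. Let $X$ either satisfy Assumption 2 or be any fixed matrix with $\|X\|_F^2\le2nm$, where $\|\cdot\|_F$ is the Frobenius norm. Put*

$$D=n-s+r,\qquad a^2=\frac{\sigma^2}{4r}\left(K^{r/(8D)}-1\right).$$

*For any $H_0>0$, let $\mathcal B$ be the set of signals that have $r$ entries of magnitude $a$, have $s-r$ further nonzero entries of magnitude above $H_0$, and satisfy $b_{j+r}\le b_j/2$ for all $j$. For every estimator there is $\beta^*\in\mathcal B$ such that, with probability at least $1/2$,*

$$\|\hat\beta-\beta^*\|_p\ge\frac a2\left(\frac r2\right)^{1/p}\qquad\text{for all }p\in[1,\infty].$$

*Likewise, every feature selector misses $F$ with probability at least $1/2$ for some $\beta^*\in\mathcal B$.*

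To interpret this, fix $\delta>0$ and a small $\eta$, and suppose that $r\le m^{1-\delta}$ and $n\ge s+r$. Then $\log K\asymp\log m$ and $D\asymp n-s$. Also,

$$a^2=\frac{\sigma^2\log K}{32D}\cdot\frac{e^x-1}{x},\qquad x=\frac{r\log K}{8D}.$$

Since $(e^x-1)/x\ge1$, the value $a$ is at least of order $\sigma\sqrt{\log m/(n-s)}$. There are three consequences.

- Taking $N=s-r$, the first term of (8) is optimal for every $p$.
- Taking $N=s$, the threshold in Theorem 7(2) is optimal for fixed $\kappa$.
- If $n-s=o(r\log m)$, then $x\to\infty$. All $s$ entries then pass the threshold in (7), whatever its constant. Yet every estimator violates (8) at $p=\infty$, and every selector fails. So the sample size in (7) is necessary.

## 5. Conclusion

The multi-stage Dantzig selector corrects its own selection errors, so it does not need a condition that rules them out. Its sample size is governed by the number of entries of comparable magnitude. With one refitting step, it attains the multi-stage bound in every $\ell_p$ norm from $s+O(r\log m)$ Gaussian observations, and this excess over $s$ is optimal in order. The dimension-free constant in (8) is proved for Gaussian designs only. We have not determined the best dependence on $\kappa$ or $M$.

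## Appendix A.

We first isolate the randomness in two lemmas. Theorem 1 is then deterministic. An induction over the stages gives Theorems 3 and 4, and a block decomposition gives Theorem 5.

Put $\xi=X^T(y-X\bar\beta)=X^TP_F^\perp\varepsilon$, so that $\xi_F=0$. The event in Theorem 1 is

$$\mathcal E=\left\{\|\xi\|_\infty\le\lambda/2,\ \ \|\bar\beta-\beta^*\|_\infty\le\omega\right\}.$$

**Lemma 9** *Under Assumption 1, $X_J$ has full column rank whenever $J\supset F$ and $|J\setminus F|\le r$. Moreover, $(A_{FF}^{-1})_{jj}\le1/\phi_r$ for $j\in F$, and $P(\mathcal E)\ge1-\eta$.*

**Proof** If $h$ is supported on $J$ and $h_j\ne0$, the set $T=(J\setminus F)\cup\{j\}$ shows that $Xh\ne0$.

Taking $T=\{j\}$ shows, for every $j$, that the squared distance from $X_j$ to the span of $X_{F\setminus\{j\}}$ is at least $\phi_r$. For $j\in F$ this is the bound on $A_{FF}^{-1}$. For $j\notin F$ it gives $\phi_r\le\nu^2$.

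Hence, for $j\in F$, the centered Gaussian variable $\bar\beta_j-\beta^*_j$ has standard deviation at most $\sigma/\sqrt{\phi_r}\le\sigma\nu/\phi_r$. For $j\notin F$, the variable $\xi_j$ has standard deviation at most $\sigma\nu$. Each of these $m$ variables exceeds $\sqrt{2L}$ standard deviations in magnitude with probability at most $e^{-L}=\eta/m$. ■

**Lemma 10** *Let $z\in\mathbb R^q$ have centered Gaussian coordinates of variance at most $v$. With probability at least $1-\eta$, we have $\|z\|_p\le4\sqrt v\,\Delta_p(q)$ for all $p\in[1,\infty]$.*

**Proof** By Markov's inequality, $\sum_j\exp(z_j^2/(4v))\le\sqrt2q/\eta\le q/\eta^2$ with probability at least $1-\eta$. The $j$th largest magnitude is then at most $2\sqrt v\big(\sqrt{\log(q/j)}+\sqrt{2\log(1/\eta)}\big)$.

For finite $p$,

$$\sum_j\log^{p/2}(q/j)\le q\int_0^1\log^{p/2}(1/x)\,dx\le qp^{p/2}.$$

The sum is also at most $q\log^{p/2}q$. The triangle and Cauchy–Schwarz inequalities give the claim with constant $2\sqrt3$. The case $p=\infty$ follows by taking a limit. ■

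**Proof of Theorem 1** When $G\not\subset F$, the oracle solution need not be feasible for (3). We use a solution of (4) as the feasible point instead.

Let $T=(F\triangle G)\setminus R$ and $O=\overline{F\cup G}=\overline{F\cup T}$. If $T$ is nonempty, it belongs to $\mathcal T_r$. We have the disjoint unions

$$\bar G=(T\cap F)\cup R\cup O,\qquad\bar F=(T\setminus F)\cup O,\qquad\overline{F\cap G}=T\cup R\cup O.$$

By the first of these, every vector $v$ satisfies

$$\|(\bar\beta+v)_{\bar G}\|_1-\|\bar\beta_{\bar G}\|_1\ge\|v_O\|_1+\|(\bar\beta+v)_R\|_1-\|v_{T\cap F}\|_1-B. \tag{9}$$

*Step 1: the LASSO solution.* Let $\beta'$ solve (4). Put $g=\beta'-\bar\beta$ and $E=\|\beta'_{\bar G}\|_1-\|\bar\beta_{\bar G}\|_1$. Optimality gives $Ag=\xi-\lambda z$, where $z$ is a subgradient of $\beta\mapsto\|\beta_{\bar G}\|_1$ at $\beta'$. Since $z^Tg\ge E$,

$$\|Xg\|_2^2/\lambda+E\le\tfrac12\|g_{\bar F}\|_1. \tag{10}$$

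By (9), $E\ge\|g_{\bar F}\|_1-\|g_T\|_1-B$. Therefore

$$\|Xg\|_2^2/\lambda+\tfrac12\|g_{\bar F}\|_1\le\|g_T\|_1+B. \tag{11}$$

Suppose that $\|g_T\|_1>2B$. Then (11) gives $\|g_O\|_1\le3\|g_T\|_1$, so

$$\phi_r\|g_T\|_1^2\le t\|Xg\|_2^2\le\tfrac32t\lambda\|g_T\|_1.$$

This gives $\|g_T\|_1\le\frac32B$, a contradiction. Hence $\|g_T\|_1\le2B$, and (10) and (11) give $E\le3B$.

*Step 2: the first two bounds.* Whether $\hat\beta$ solves (3) or (4), it is feasible for (3) and satisfies $\|\hat\beta_{\bar G}\|_1\le\|\bar\beta_{\bar G}\|_1+3B$. By (9) and $\|h_R\|_1\le\|\hat\beta_R\|_1+B$,

$$\|h_R\|_1+\|h_O\|_1\le\|h_T\|_1+5B.$$

Since $Ah=\xi-X^T(y-X\hat\beta)$, feasibility gives

$$(Ah)_{F\cap G}=0,\qquad\|Ah\|_\infty\le\tfrac32\lambda. \tag{12}$$

Thus

$$\|Xh\|_2^2\le\tfrac32\lambda\|h_{\overline{F\cap G}}\|_1\le\tfrac32\lambda(2\|h_T\|_1+5B).$$

If $\|h_T\|_1>5B$, then $\|h_O\|_1\le2\|h_T\|_1$, so $\phi_r\|h_T\|_1^2\le\frac92t\lambda\|h_T\|_1$. This is again a contradiction. So $\|h_T\|_1\le5B$, and the first two bounds in (5) follow.

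*Step 3: the third bound.* Suppose that $|U|\le\min\{t,r\}$ and $\|h_U\|_1>5B$. Then $U\in\mathcal T_r$ and $\|h_{\overline{F\cup U}}\|_1\le15B\le3\|h_U\|_1$. Hence $\|h_U\|_1^2\le23t\omega B\le23B^2$, a contradiction.

Finally, if $G=F$, take $t=0$, so that $B=0$. Then $h_{\bar F}=0$ and $Xh=0$, and Lemma 9 gives $h=0$. ■

**Proof of Theorem 3** Relabel the features so that $|\beta_j^*|=b_j$ and $F=[s]$. Put $r_i=\min\{r,s-i\}$. We prove by induction on $i\le N$ that

$$|G_i\setminus F|\le r_i,\qquad|G_i\setminus[i]|=|[i]\setminus G_i|\le2r. \tag{13}$$

This suffices, because $|F\triangle G_i|=s-i+2|G_i\setminus F|$. The case $i=0$ is trivial.

Assume (13) for some $i<N$, and let $h=\hat\beta^{(i)}-\bar\beta$. We apply Theorem 1 in one of two ways.

*(a) If $s-i\le2r$,* take $R=\varnothing$ and $t=3(s-i)$. Then

$$B=3(s-i)\omega\le6r_i\omega. \tag{14}$$

*(b) If $s-i>2r$,* then $r_i=r$. Take $R=\{j:i+6r<j\le N\}\setminus G_i$. The set $(F\triangle G_i)\setminus R$ is covered by $G_i\setminus F$, $[i]\setminus G_i$, $\{i+1,\dots,i+6r\}$ and $\{N+1,\dots,s\}$. These have total size at most $10r$, so we take $t=10r$. For $j\in R$ we have $|\bar\beta_j|\le\frac{301}{300}b_j$. By (2), $\sum_{j>i+6r}b_j\le2rb_{i+6r+1}$. Thus

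$$B\le\max\left\{10r\omega,\ \tfrac{301}{150}\,r\,b_{i+6r+1}\right\}. \tag{15}$$

In both cases, $\|h_U\|_1\le5B$ for all $|U|\le r_i$.

Write $b=b_{i+1}$. Since $b\ge300\omega$ and $b_{i+6r+1}\le b/64$, both cases give $B\le r_ib/30$. Let $V=\{j:|h_j|\ge b/5\}$. A subset of $V$ of size $r_i$ would give $r_ib/5\le5B\le r_ib/6$. Hence $|V|\le r_i-1$.

For $j\notin V$ we have $|\hat\beta^{(i)}_j-\beta^*_j|<b/4$. For such $j$, therefore,

$$|\hat\beta^{(i)}_j|>3b/4\ \text{ if }j\le i+1,\qquad|\hat\beta^{(i)}_j|<3b/4\ \text{ if }j>\min\{i+r,s\}.$$

If $G_{i+1}$ contains $[i+1]\setminus V$, it has at most $|V|$ elements outside $[i+1]\subset F$. Otherwise it omits an entry of magnitude above $3b/4$. All its entries then exceed $3b/4$, so $G_{i+1}\subset V\cup[\min\{i+r,s\}]$.

Either way, $|G_{i+1}\setminus F|\le r_i-1\le r_{i+1}$ and $|G_{i+1}\setminus[i+1]|\le2r$. ■

**Proof of Theorem 4** Suppose first that $i=\hat N<N$, so that (13)–(15) hold. Put $q=\min\{r,N-i\}\le r_i$. At least $q$ indices $j\le i+q$ have $|\hat\beta^{(i)}_j|\le\alpha/2$. Each of them has $|h_j|\ge0.49\,b_{i+q}$. Thus

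$$0.49\,q\,b_{i+q}\le5B.$$

In case (b) we have $q=r$ and $b_{i+6r+1}\le b_{i+r}/32$. Then (15) gives $B\le rb_{i+r}/15$, which is impossible.

So case (a) holds, and (14) gives $q\le(s-i)/9<r$. Hence $q=N-i$, and $s-i=k+q$ implies $s-i\le9k/8$. By (13), $|G_i\setminus F|\le r$ and $|F\triangle G_i|\le3(s-i)\le4k$.

Now suppose that $\hat N\ge N$. If $k=0$, then $G_N=F$, $\hat\beta^{(N)}=\bar\beta$ and $\hat N=N$. For $k\ge1$, we claim that $|G_i\setminus F|\le k$ for $N\le i\le\hat N$. This gives $|F\triangle G_i|\le3k$ and $i\le s+k$, as required.

The claim holds at $i=N$ by Theorem 3. Assume it at some $i<\hat N$. Theorem 1 applies with $t=3k$ and $B=3k\omega\le k\alpha/100$. Since the algorithm has not stopped, every $j\in G_{i+1}\setminus F$ has $|h_j|>\alpha/2$. By (5), there are fewer than $k$ such indices. ■

**Proof of Theorem 5** Lemma 9 gives $\mu_p>0$. Lemmas 9 and 10 give $\|\bar\beta-\beta^*\|_p\le4\sigma\Delta_p/\sqrt{\phi_r}$ for all $p$, with probability at least $1-\eta$.

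It remains to bound $h=\hat\beta^{(N)}-\bar\beta$ on $\mathcal E$. If $k=0$, then $h=0$. Otherwise, Theorems 1 and 3 with $R=\varnothing$ and $t=3k$ give

$$\|h_{\bar F}\|_1\le45k\omega,\qquad\|h\|_\infty\le15k\omega. \tag{16}$$

Split $\bar F$ into consecutive blocks $T_1,T_2,\dots$ of size $k$, in decreasing order of $|h_j|$. The last block may be smaller. Each entry in $T_{l+1}$ is at most $\|h_{T_l}\|_1/k$ in magnitude, so

$$\sum_{l\ge2}\|h_{T_l}\|_p\le k^{1/p-1}\|h_{\bar F}\|_1\le45k^{1/p}\omega.$$

Let $J=F\cup T_1$. Since $|F\setminus G_N|\le2k$, (12) shows that $(Ah)_J$ has at most $3k$ nonzero entries. Therefore

$$\mu_p\|h_J\|_p\le\|(Ah)_J\|_p+\theta_p\sum_{l\ge2}\|h_{T_l}\|_p\le k^{1/p}\left(\tfrac92\lambda+45\theta_p\omega\right).$$

Adding the two parts gives $\|h\|_p\le K_pk^{1/p}\lambda$.

For $\hat\beta^{(\hat N)}$, use $t=4k$. The constants $45$ and $9/2$ become $60$ and $15/2$. ■

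## Appendix B.

Lemma 11 describes elimination and completion. Lemma 12 is a standard restricted eigenvalue bound, and together they give Theorems 2 and 7. Lemma 13 handles the final LASSO. We then assemble Theorem 6. The three lemmas allow any number of columns up to $m$, with $L=\log(m/\eta)$ unchanged.

**Lemma 11** *Under Assumption 2, let $S$ be a fixed set of size $q<n$.*

*(a) The reduced data satisfy Assumption 2 with $n-q$ rows, the same $\sigma$ and $\kappa$, signal $\beta^*_{\bar S}$, and covariance $\Sigma'=\Sigma_{\bar S\bar S}-\Sigma_{\bar SS}\Sigma_{SS}^{-1}\Sigma_{S\bar S}$. If $\Sigma\in\mathcal C(M)$, then $\Sigma'\in\mathcal C(2M^3)$.*

*(b) Let $\Sigma\in\mathcal C(M)$ and $n-q\ge16L$. Let $\hat\gamma$ be a function of the reduced data, let $\hat\beta$ be its completion, and put $u=\hat\gamma-\beta^*_{\bar S}$. With probability at least $1-3\eta$, for all $p$,*

$$\|\hat\beta-\beta^*\|_p\le C_M\left(\|u\|_p+\frac{\sigma+\|u\|_2}{\sqrt{n-q}}\,\Delta_p(q)\right).$$

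*On the same event, the bound for $p=2$ also holds with $\sqrt{q+L}$ in place of $\Delta_2(q)$.*

**Proof** The case $q=0$ is trivial. Otherwise put $\Gamma=\Sigma_{SS}^{-1}\Sigma_{S\bar S}$. Then $X_{\bar S}=X_S\Gamma+W$, where $W$ is independent of $X_S$ and has independent $N(0,\Sigma')$ rows.

The reduced design is $Q^TW$ and the reduced noise is $Q^T\varepsilon$. Given $X_S$, they have the stated law and are independent of $(P_SW,P_S\varepsilon)$. The remaining claims in (a) follow from three facts:

- $\Sigma'\preceq\Sigma_{\bar S\bar S}$;
- $\|\Sigma'\|_\infty\le M+M^3$ when $\Sigma\in\mathcal C(M)$;
- $(\Sigma'_{JJ})^{-1}$ is a principal submatrix of $(\Sigma_{S\cup J,S\cup J})^{-1}$.

For (b), write

$$\hat\beta_S-\beta^*_S=-\Gamma u+X_S^+(\varepsilon-Wu).$$

Both factors of $\Gamma$ have absolute row and column sums at most $M$. Hence $\|\Gamma u\|_p\le M^2\|u\|_p$ for every $p$.

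Put $\rho^2=\sigma^2+u^T\Sigma'u\le\sigma^2+M\|u\|_2^2$. Given $X_S$ and the reduced data, the last term above has law $N(0,\rho^2(X_S^TX_S)^{-1})$. So it equals $\rho\psi$, where $\psi$ has the law of $\Sigma_{SS}^{-1/2}V^+g_n$. Here $V$ is an $n\times q$ standard Gaussian matrix, and $g_l$ denotes an independent standard Gaussian vector in $\mathbb R^l$.

The vector $V^+g_n$ is rotation invariant. Its squared norm has the law of $g_q^T(V^TV)^{-1}g_q$. By rotation invariance and $1/((V^TV)^{-1})_{11}\sim\chi^2_{n-q+1}$, this is the law of $\|g_q\|_2^2/\chi^2_{n-q+1}$ with an independent denominator. Thus we obtain the classical formula

$$\psi\overset{d}{=}\Sigma_{SS}^{-1/2}g_q\Big/\sqrt{\chi^2_{n-q+1}}. \tag{17}$$

Each of the following fails with probability at most $\eta$:

- $\chi^2_{n-q+1}\ge(n-q)/2$;
- $\|\Sigma_{SS}^{-1/2}g_q\|_2\le\sqrt M(\sqrt q+\sqrt{2L})$;
- $\|\Sigma_{SS}^{-1/2}g_q\|_p\le4\sqrt M\Delta_p(q)$ for all $p$, by Lemma 10.

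Together they prove (b). ■

**Lemma 12** *Let $Z$ have $\tilde n$ rows distributed as in Assumption 2. Let $1\le l\le m$ and $\tilde n\ge C\kappa^{-1}l\log(em/l)$. With probability at least $1-e^{-\tilde n/32}$,*

$$\|Zv\|_2^2\ge\tfrac14\kappa\tilde n\|v\|_2^2\qquad\text{whenever }\|v\|_1\le13\sqrt l\,\|v\|_2.$$

**Proof** We use the theorem of Gordon (1988). Let $V$ be a standard Gaussian matrix with $\tilde n$ rows, and let $\mathcal K$ be a subset of the unit sphere with Gaussian width $w=\mathbb E\sup_{x\in\mathcal K}g^Tx$. Then

$$\inf_{x\in\mathcal K}\|Vx\|_2\ge\sqrt{\tilde n-1}-w-t$$

with probability at least $1-e^{-t^2/2}$.

Write $Z=V\Sigma^{1/2}$. Let $\mathcal K$ consist of the unit vectors $\Sigma^{1/2}v$ with $v$ in the stated cone. Such $v$ have $\|v\|_2\le\kappa^{-1/2}$. Put $z=\Sigma^{1/2}g$ and $c=\sqrt{2\log(em/l)}$. Then

$$z^Tv\le c\|v\|_1+\|(|z|-c)_+\|_2\|v\|_2,\qquad\mathbb E(|z_j|-c)_+^2\le e^{-c^2/2}.$$

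Hence $w\le20\sqrt{l\log(em/l)/\kappa}$. With $t=\sqrt{\tilde n}/4$, we get $\|Zv\|_2\ge\frac12\sqrt{\tilde n}\,\|\Sigma^{1/2}v\|_2$ on the cone. ■

**Proof of Theorem 2** Fix $T\in\mathcal T_r$ and eliminate $S=F\setminus T$. The reduced design $Z$ has at least $d$ rows. For $h$ in the cone that defines $\phi_r$, the vector $v=h_{\bar S}$ satisfies

$$\|v\|_1\le4\|v_T\|_1\le13\sqrt r\|v\|_2.$$

By Lemmas 11(a) and 12, except with probability $e^{-d/32}$, all such $h$ satisfy

$$\|Xh\|_2^2\ge\|Zv\|_2^2\ge\frac{\kappa d}4\cdot\frac{\|h_T\|_1^2}{|T|}.$$

Since $|\mathcal T_r|\le(em/r)^{10r}$, a union bound proves the first claim.

For $j\notin F$, Lemma 11(a) shows that $\|P_F^\perp X_j\|_2^2$ is stochastically at most $\chi^2_d$. Thus $P(\nu^2>2d)\le me^{-d/8}\le\eta$. ■

**Proof of Theorem 7** Part 1 follows from Theorems 1 and 3 with $k=0$.

For part 2, we prove a more general statement that is needed below. Assume Assumption 2, (6), $\lambda\ge4\sigma\sqrt{dL}$ and $b_N\ge1200\lambda/(\kappa d)$. Condition on a design that satisfies the conclusion of Theorem 2. Then Assumption 1 holds, $\omega\le4\lambda/(\kappa d)$ and $b_N\ge300\omega$. By Theorem 3 and (16), with probability at least $1-3\eta$,

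$$|G_N\triangle F|\le3k,\qquad\|\hat\beta^{(N)}-\beta^*\|_\infty\le\frac{64r\lambda}{\kappa d}. \tag{18}$$

On the same event, $\hat\beta^{(N)}=\bar\beta$ if $k=0$. ■

**Lemma 13** *Let $\tilde y=Z\gamma+\varepsilon$ satisfy Assumption 2 with $\tilde n$ rows and $\Sigma\in\mathcal C(M)$. Suppose that $\gamma$ has at most $l\ge0$ nonzero entries, $\tilde n\ge C_M(l+1)L$ and $\lambda\ge4\sigma\sqrt{\tilde nL}$. With probability at least $1-3\eta$, a minimizer $\hat\gamma$ of $\frac12\|\tilde y-Zx\|_2^2+\lambda\|x\|_1$ satisfies*

$$\|\hat\gamma-\gamma\|_p\le24M\,l^{1/p}\lambda/\tilde n\qquad\text{for all }p\in[1,\infty].$$

**Proof** For each $j$, let $\gamma^{[j]}$ minimize the same objective with coordinate $j$ fixed at $\gamma_j$. Its residual $\varepsilon^{[j]}=\tilde y-Z\gamma^{[j]}$ depends only on $(Z_{-j},\varepsilon)$, where $Z_{-j}$ omits column $j$.

Let $\Omega_j$ be column $j$ of $\Omega=\Sigma^{-1}$, and put $\zeta_j=Z\Omega_j$. Then $\zeta_j\sim N(0,\Omega_{jj}I)$ with $\Omega_{jj}\le M$. It is independent of $(Z_{-j},\varepsilon)$, and $\mathbb E\,\zeta_j^TZ_j=\tilde n$.

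Put $l_0=\lfloor144M^2l\rfloor+1$. With probability at least $1-3\eta$, the following hold for all $j$:

1. $\|Z_j\|_2^2\le2\tilde n$, $\|\varepsilon\|_2^2\le2\tilde n\sigma^2$ and $\zeta_j^TZ_j\ge\tilde n/2$.
2. $\|Z_J\|_{2\to2}^2\le4M\tilde n$ for all $|J|\le l_0$.
3. For all $J\not\ni j$ with $|J|\le2l_0$, the projection of $\zeta_j$ on the span of $Z_J$ has squared norm at most $\tilde n/32$.
4. $\|Z^T\varepsilon\|_\infty\le\lambda/2$ and $|\zeta_j^T\varepsilon^{[j]}|\le\sqrt{2ML}\,\|\varepsilon^{[j]}\|_2$.

Indeed, for fixed $j$ and $J$, each inequality in items 1–3 fails with probability at most $2e^{-c\tilde n/M}$ for an absolute $c>0$. This follows from Bernstein's inequality, the Gaussian operator norm bound and the $\chi^2$ tail bound, respectively. There are at most $Cm^{2l_0+1}$ such inequalities, so together they fail with probability at most $\eta$. The two claims in item 4 each cost a further $\eta$, by conditional Gaussian tail bounds.

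*The $\ell_1$ bound and sparsity.* Let $v$ be $\hat\gamma-\gamma$ or $\gamma^{[j]}-\gamma$, and let $I$ be the support of $\gamma$. The optimality conditions give

$$\|Zv\|_2^2+\tfrac12\lambda\|v_{\bar I}\|_1\le\tfrac32\lambda\|v_I\|_1.$$

If $l=0$, then $v=0$ and we are done. Otherwise $\|v\|_1\le4\sqrt l\|v\|_2$. We add the event of Lemma 12 to items 1–3, which keeps their total failure probability below $\eta$. It yields

$$\|v\|_1\le24Ml\lambda/\tilde n,\qquad\|Zv\|_2^2\le9Ml\lambda^2/\tilde n. \tag{19}$$

At a free coordinate $i$ where the minimizer is nonzero, $|Z_i^T(\varepsilon-Zv)|=\lambda$, so $|Z_i^TZv|\ge\lambda/2$. If there were $l_0$ such coordinates, item 2 would give $l_0\lambda^2/4\le36M^2l\lambda^2$, which is false. So there are fewer than $l_0$.

Also, (19) and item 1 give

$$\|\varepsilon^{[j]}\|_2\le\sigma\sqrt{2\tilde n}+3\lambda\sqrt{Ml/\tilde n}\le\lambda/\sqrt L.$$

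*The $\ell_\infty$ bound.* Fix $j$. Put $u=\hat\gamma_j-\gamma_j$ and $\delta=\hat\gamma_{-j}-\gamma^{[j]}_{-j}$. The residual of $\hat\gamma$ is

$$\hat\varepsilon=\varepsilon^{[j]}-uZ_j-Z_{-j}\delta. \tag{20}$$

Monotonicity of the subdifferential of the $\ell_1$ norm gives $\delta^TZ_{-j}^T(\hat\varepsilon-\varepsilon^{[j]})\ge0$. Hence $\|Z_{-j}\delta\|_2\le|u|\sqrt{2\tilde n}$. Since $\delta$ has at most $2l_0$ nonzero entries, item 3 gives

$$|\zeta_j^TZ_{-j}\delta|\le|u|\tilde n/4.$$

Moreover,

$$|\zeta_j^T\hat\varepsilon|\le\|\Omega_j\|_1\|Z^T\hat\varepsilon\|_\infty\le M\lambda,\qquad|\zeta_j^T\varepsilon^{[j]}|\le2M\lambda.$$

Multiplying (20) by $\zeta_j^T$ gives $|u|\tilde n/2\le3M\lambda+|u|\tilde n/4$. So $|u|\le12M\lambda/\tilde n$. Interpolation with (19) completes the proof. ■

**Proof of Theorem 6** Take $\kappa=1/M$. We have $d\le n-N\le2d$. So (7) gives

$$4\sigma\sqrt{dL}\le\lambda\le6\sigma\sqrt{dL},\qquad b_N\ge4800M\lambda/d.$$

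*Step 1: with high probability, $S$ is determined by $\tau$ alone.* By (18) and $d\ge128Mr$, we have $\|\hat\beta^{(N)}-\beta^*\|_\infty\le\lambda/2$ with probability at least $1-3\eta$. The probability that $\tau$ falls within $\lambda/2$ of some $b_j$ is at most $s\lambda/H\le\eta$. Hence, with probability at least $1-4\eta$,

$$S=S_\tau:=\{j:|\beta^*_j|>\tau\}.$$

From now on we fix $\tau$ and analyze Steps 3–6 of the algorithm with $S_\tau$ in place of $S$. We do not condition on the event above. The two versions of the algorithm agree on that event, so this replacement costs $4\eta$.

Let $F'=F\setminus S_\tau$ and $s'=|F'|$. Since $b_N\ge\lambda/m$, we have $2H/b_N\le2m^2/\eta$. By (2),

$$s'\le k+r\left(1+\log_2(2m^2/\eta)\right)\le5rL\le d/8.$$

The remaining signal satisfies (2) with $N'$ and $r$, and $s'-N'\le k$. If $N'\ge1$, its $N'$th largest magnitude is $b_N$.

*Step 2: the first half.* By Lemma 11(a), the reduced data consist of $d+s'$ independent Gaussian observations, with covariance in $\mathcal C(2M^3)$ and the same $\kappa$. The sizes of the two halves satisfy

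$$d/4\le n_i-s'\le n_i\le d,\qquad i=1,2.$$

So (18) applies to the first half, and $|F'\setminus G|\le3k$ with probability at least $1-3\eta$. If $N'=0$, this bound is immediate. In all cases $|G|=N'\le s'$.

*Step 3: the second half.* Condition on a first half for which this bound holds, so that $G$ is fixed. Solving (4) is the same as eliminating $G$, solving an ordinary LASSO on the reduced data, and completing its solution. That LASSO solution is almost surely unique because its design has a density (Tibshirani, 2013). It is therefore a function of the reduced data.

This LASSO problem has between $d/4$ and $d$ rows, covariance in $\mathcal C(16M^9)$, and a signal with at most $3k$ nonzero entries. By Lemma 13, with probability at least $1-3\eta$, its error $u^0$ satisfies

$$\|u^0\|_p\le C_M\sigma k^{1/p}\sqrt{L/d}\qquad\text{for all }p.$$

In particular $\|u^0\|_2\le C_M\sigma$, since $kL\le d$.

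Now apply Lemma 11(b) to the set $G$, and use $|G|+L\le d$. Except with a further probability $3\eta$, the error $u=\hat\gamma-\beta^*_{\bar S_\tau}$ satisfies

$$\|u\|_p\le\frac{C_M\sigma}{\sqrt d}\left(k^{1/p}\sqrt L+\Delta_p\right)\ \text{ for all }p,\qquad\|u\|_2\le C_M\sigma.$$

*Step 4: completion.* Apply Lemma 11(b) to $S_\tau$. Since $|S_\tau|\le s$ and $n-|S_\tau|\ge d$, this gives (8), except with a further probability $3\eta$.

The total failure probability is at most $(4+3+3+3+3)\eta=16\eta$. ■

## Appendix C.

The idea is that $s-r$ very large entries use up $s-r$ observations. The positions of the other $r$ entries must then pass through a Gaussian channel of dimension $D$.

**Proof of Theorem 8** *Step 1: choosing the columns.* We find a nonrandom set $S$ of size $s-r$ such that $P_S^\perp X$ has rank at most $D$, and such that at least $m/4$ indices $j\notin S$ satisfy

$$\mathbb E\|P_S^\perp X_j\|_2^2\le4D. \tag{21}$$

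Under Assumption 2, any $S$ works by Lemma 11(a).

For a fixed design, choose $S$ greedily. After $t$ steps, let $Y=P_S^\perp X$, which has rank at most $n-t$. If $Y=0$, fill up $S$ arbitrarily. Otherwise, adding an index $j$ with $Y_j\neq0$ lowers $\|Y\|_F^2$ by $\|Y^TY_j\|_2^2/\|Y_j\|_2^2$. Since

$$\sum_j\|Y^TY_j\|_2^2=\|Y^TY\|_F^2\ge\frac{\|Y\|_F^4}{n-t},$$

some index lowers it by at least the fraction $1/(n-t)$. The resulting product telescopes, and after $s-r$ steps

$$\|P_S^\perp X\|_F^2\le\frac Dn\|X\|_F^2\le2Dm.$$

So (21) holds for at least $m/2$ indices, and at least $m/4$ of them lie outside $S$.

*Step 2: the prior.* Form $r$ disjoint groups of $K$ such indices. Independently in each group $t$, choose a uniform index $J_t$ and a uniform sign. Let $\gamma$ have magnitude $a$ and the chosen sign at each $J_t$, and be zero elsewhere.

Let $\vartheta$ be supported on $S$, with independent entries, the $i$th being uniform on $[4^iH,2\cdot4^iH]$. Here $H>\max\{a,H_0\}$. Then $\beta^*=\gamma+\vartheta$ belongs to $\mathcal B$.

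Compare

$$y=X_S(\vartheta_S+X_S^+X\gamma)+P_S^\perp X\gamma+\varepsilon\qquad\text{with}\qquad y'=X_S\vartheta_S+P_S^\perp X\gamma+\varepsilon.$$

For fixed $(X,\gamma)$, these differ by a fixed shift of a uniform distribution on a box whose sides grow with $H$. By dominated convergence, we can choose $H$ so that the laws of $(X,\gamma,y)$ and $(X,\gamma,y')$ are within $1/8$ in total variation.

*Step 3: information.* Given $X$, the vector $P_Sy'$ is independent of $(\gamma,P_S^\perp y')$. The random signs and (21) give $\mathbb E\|P_S^\perp X\gamma\|_2^2\le4Dra^2$. The capacity bound for the Gaussian channel (Cover and Thomas, 2006) and Jensen's inequality yield

$$I(\gamma;X,y')\le\frac D2\log\left(1+\frac{4ra^2}{\sigma^2}\right)=\frac r{16}\log K.$$

The $J_t$ are independent, so $\sum_tI(J_t;X,y')$ obeys the same bound. By Fano's inequality, any guesses $\hat J_t$ based on $(X,y')$ satisfy

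$$\sum_tP(\hat J_t=J_t)\le\frac r{16}+\frac{r\log2}{\log K}\le\frac{3r}{16}.$$

By Markov's inequality, at least $r/2$ guesses are wrong with probability at least $5/8$. For guesses based on $(X,y)$, this probability is at least $1/2$.

Given an estimator, let $\hat J_t$ maximize $|\hat\beta_j|$ over group $t$. If $\hat J_t\ne J_t$, then one of these two coordinates has error at least $a/2$. This gives the stated bound under the prior, and hence for some $\beta^*\in\mathcal B$.

A selector that returns $F$ determines every $J_t$, which proves the last claim. ■
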